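# Rounds and Bandwidth for Contractive Belief Propagation with Bounded Kernels

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Belief propagation (BP), in its Sum-Product form [1], lets the nodes of a network approximate marginal distributions by exchanging messages. In sensor networks and similar systems, those messages are the scarce resource [2]. Suppose that the variables take $D$ values and that each iteration shrinks the error by a factor $1-\lambda$. Accuracy $\varepsilon$ then takes about $\lambda^{-1}\log(1/\varepsilon)$ iterations, each of which puts $D$ numbers on every edge. The traffic is the *product* of the alphabet size and the convergence time.

Several algorithms try to reduce this cost. Stochastic BP [3] sends one sampled index per iteration, but it gives up exponential convergence: under Euclidean contraction, its guarantee calls for about $(\lambda\varepsilon)^{-2}$ iterations. Projected BP and Zoom BP [4] send $K$ selected entries of each message, with the aim of keeping exponential convergence. The guarantee for single-entry updates [4, Lemma 1.4.11] spends $D$ iterations on the progress of one Sum-Product iteration, so the product remains. The experiments in [4] suggest that more is possible. On a Potts grid with $D=4096$, the convergence rate grows with $K$ and levels off at the Sum-Product rate near $K=410$ [4, Figure 1.6]. This raises the question of how much bandwidth is really needed to keep pace with Sum-Product.

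We answer that question for factor graphs of any size and topology, under three conditions. The degrees and the dynamic range of the kernels are bounded by constants. Each kernel is known to the adjacent nodes, while local evidence is private. Finally, Sum-Product satisfies an edge-by-edge contraction condition of the type studied in [5, 6], with a known factor $1-\lambda$. If each edge carries $R$ bits per round, we show that the optimal worst-case number of rounds for computing the Sum-Product beliefs is

$$
\frac{\log(1/\varepsilon)}{\lambda}+\frac1R\min\left\{D\log\frac1\varepsilon,\ \frac1{\varepsilon^2}+\frac1{\lambda\varepsilon}\right\},
\tag{1}
$$

up to powers of $\Lambda=\log\big((D/\lambda)\log(1/\varepsilon)\big)$. The upper bound holds for $\varepsilon\le 1/3$. The lower bound holds for $\varepsilon\le\sqrt\lambda/600$ and applies to all randomized protocols.

Thus the alphabet size and the convergence time *add*. Up to powers of $\Lambda$, a bandwidth of $\lceil\lambda D\rceil$ bits per round is as good as unlimited bandwidth. When $D\ge1/\lambda$, the whole computation needs only the traffic and arithmetic of about $\log(1/\varepsilon)$ Sum-Product iterations. At low accuracy, $(\lambda\varepsilon)^{-2}$ is replaced by $\varepsilon^{-2}+(\lambda\varepsilon)^{-1}$.

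The method draws on work outside belief propagation. Gopalan et al. [7] showed that two parties can estimate one expectation with about $1/\varepsilon$ bits by debiasing their samples. Our message estimator adapts their idea, and one of our lower bounds adapts their Gap-Hamming reduction. Sampling the differences between iterates comes from variance-reduced value iteration [8, 9]. There, Jin et al. [9] limit the movement of the iterates and obtain an additive cost quadratic in the inverse contraction gap. Our schedule is related to multilevel Monte Carlo [10] and binary-tree counters [11], and our differential coding follows [4, 12].

The main difficulty is a feedback loop: estimation errors make the messages move, and movement makes them expensive to estimate. We control it with a Mann iteration [13] whose lags are powers of two. For linear operators, the smoothing effect of heavy-tailed averaging is known from Dungey [14]. We prove a bound for nonlinear maps under persistent errors, which makes the cost linear in $1/\lambda$.

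In Section 2, we define the model and state the main theorem. In Section 3, we present and analyze the algorithm, which we call Multiscale BP. In Section 4, we prove the lower bounds. Section 5 discusses limitations and open questions.

## 2 Sum-Product on a Bandwidth-Limited Network

Consider a finite factor graph with edge set $\mathcal E$ and all degrees at most $\Delta$. Each variable node $v$ has alphabet $\{1,\dots,D\}$ and an arbitrary probability vector $\phi_v$, which collects its single-variable factors. Each function node $f$ has degree between $2$ and $N_{\max}$, and a kernel $\psi_f$ with values in $[1,\kappa]$.

For an edge $e=(v,f)$, let $\mathcal A_e$ be the other edges at $v$, and let $\mathcal B_e$ be the other edges at $f$. Given vectors $r_a\in\mathbb R^D$ for $a\in\mathcal B_e$, define the multilinear map

$$
\Psi_e[r](i)=\sum_{X:\,X_v=i}\psi_f(X)\prod_{a=(u,f)\in\mathcal B_e}r_a(X_u),
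$$

where $X$ ranges over assignments to the neighbors of $f$. Let $x_e\in\mathbb R^D$ be the logarithm of the message from $f$ to $v$. Scalar functions act entrywise, and $\odot$ is the entrywise product. The Sum-Product update $F$ is given by

$$
g_e(x)=\exp\Big(\sum_{a\in\mathcal A_e}x_a\Big),\qquad
\pi_e(x)=\frac{\phi_v\odot g_e(x)}{\langle\phi_v,g_e(x)\rangle},\qquad
F(x)_e=\log\Psi_e[\pi(x)].
$$

The entries of $F(x)$ lie in $[0,\log\kappa]$. We work on the box $\mathcal X$ of message vectors with entries in $[-1,1+\log\kappa]$.

Write $\operatorname{osc}(z)=\max_i z(i)-\min_i z(i)$. Comparing $\pi(x)$ and $\pi(x')$ entry by entry gives

$$
\|F(x)_e-F(x')_e\|_\infty\le\sum_{a\in\mathcal B_e}\sum_{a'\in\mathcal A_a}\operatorname{osc}(x_{a'}-x'_{a'}).
\tag{2}
$$

Throughout, $0<\lambda\le1/2$ and $\alpha=1-\lambda$.

**Assumption 2.1** (Contraction). There are a constant $A$, seminorms $|\cdot|_e$ with $\operatorname{osc}(z)/A\le|z|_e\le\operatorname{osc}(z)$, and a nonnegative matrix $\Gamma$ such that

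$$
|F(x)_e-F(x')_e|_e\le\sum_a\Gamma_{ea}|x_a-x'_a|_a\qquad(x,x'\in\mathcal X).
$$

For every $n\ge0$, all row sums of $\Gamma^n$ are at most $A\alpha^n$.

This is a quantitative form of the spectral radius condition of [6]. A fixed point $x^*$ exists by Brouwer's theorem, and it is unique by the assumption and (2). The beliefs to be computed are

$$
\mathrm P_v^*\propto\phi_v\odot\exp\Big(\sum_{e\ni v}x_e^*\Big).
$$

Every node is a processor with exact local arithmetic. Only $v$ knows $\phi_v$, while $\psi_f$ is known to $f$ and its neighbors. All nodes know the parameters $\Delta,\kappa,A,D,\lambda,\varepsilon,R$. In each synchronous round, each edge carries $R$ bits in each direction.

A protocol has *accuracy* $\varepsilon$ if every $v$ outputs a distribution $\hat{\mathrm P}_v$ whose expected total variation distance from $\mathrm P_v^*$ is at most $\varepsilon$. Let $T^\star$ be the least number of rounds in which a protocol attains this on every instance satisfying Assumption 2.1.

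**Theorem 2.2.** *Fix $\Delta\ge4$, $\kappa\ge3$ and $A\ge3$, and let $\mathcal T$ be the quantity (1). There is a constant $C=C(\Delta,\kappa,A)$ such that, for all $D\ge2$, $R\ge1$ and $0<\lambda\le1/2$:*

- *If $\varepsilon\le1/3$, then $T^\star\le(2\Lambda)^C\,\mathcal T$.*
- *If $\varepsilon\le\sqrt\lambda/600$, then $T^\star\ge\mathcal T/(C\Lambda)$.*

From now on, $\varepsilon\le1/3$, constants may depend on $\Delta,\kappa,A$, and $\tilde O$ hides a constant power of $2\Lambda$.

## 3 Multiscale Belief Propagation

Each variable node tracks its outgoing messages by estimating how they change. Averaging ensures that the change over $\tau$ iterations is at most about $\tau$ times the error allowed in one iteration. Debiasing estimates that change to relative error about $1/N$ from $N$ samples. An update spanning $\tau$ iterations therefore needs about $\tau$ samples, and such updates occur only once in every $2\tau$ iterations.

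### 3.1 Algorithm Description

Let $M=2^L$ be the least power of two with $M\ge1/\lambda$. Define the lags, weights and tolerances

$$
\mathcal K=\{1,2,4,\dots,M\},\qquad w_k=\frac1{2k}\ \ (k<M),\qquad w_M=\frac1M,
$$

$$
\gamma=\frac1{2M(L+2)},\qquad \omega_t=e^{-\gamma t}.
$$

Then $\sum_kw_k=1$ and $\sum_kkw_k=1+L/2$. The tolerance changes by less than a factor of two over any $4M$ iterations.

Let $\delta=(2L)^{-C_0}$, where the constant $C_0\ge1$ will be chosen last. We write $a\lesssim b$ if $a\le(2L)^Cb$, where $C$ depends only on $\Delta,\kappa,A$. In particular, $C$ does not depend on $C_0$ or on the iteration number.

The last iteration, $t_{\max}$, is the least multiple of $M$ for which $\omega:=\omega_{t_{\max}}\le\delta\lambda\varepsilon$. Every $M$ iterations, the algorithm refreshes its state in one of two modes:

- In *dense mode*, it sends all entries of its messages. We set $Q=M$.
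- In *sampled mode*, used only when $\varepsilon\ge1/D$, it sends samples. We set $Q=\lceil1/\omega\rceil\ge M$.

Put $\zeta=\delta^2/Q\le1/8$. Real numbers are transmitted in floating point, with very small values sent as zero, so that the rounding map satisfies

$$
|\operatorname{rd}(z)-z|\le\zeta(|z|+\omega/D).
\tag{3}
$$

The *scale* $b(t)$ of an integer $t$ is $Q$ if $M\mid t$, and otherwise the largest power of two dividing $t$. For $M\nmid t$ and $\tau=b(t)$, set

$$
\beta_t=\max\{b(j):\ t-k-\tau<j\le t-k\text{ for some }k\in\mathcal K\}.
\tag{4}
$$

Each window in (4) contains a multiple of $\tau$, so $\tau\le\beta_t\le Q$.

For $e=(v,f)$, node $v$ stores a vector $q_e^t\in\mathbb R^D$, whose entries may be negative. Its normalization is $\mu_e^t=q_e^t/Z_e^t$. Here $Z_e^t$ is $\sum_iq_e^t(i)$ clipped to $[1/G,G]$, and $G=\exp(\Delta(1+\log\kappa))$.

We extend the logarithm from $[1,\kappa]$ to the real line by

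$$
\ell(z)=\begin{cases}e^{z-1}-1&z<1,\\ \log z&1\le z\le\kappa,\\ 1+\log\kappa-e^{1-z/\kappa}&z>\kappa.\end{cases}
$$

Both $\ell$ and $\ell'$ are 1-Lipschitz. The stored vectors determine points of $\mathcal X$,

$$
y_e^t=\ell(\Psi_e[\mu^t]),\qquad x^t=\sum_{k\in\mathcal K}w_ky^{t-k},
\tag{5}
$$

which no node computes in full. The goal is to keep $q_e^t$ close to $\phi_v\odot g_e(x^t)$.

For an array $U=(U_{a,k})$ of vectors in $\mathbb R^D$, define

$$
\Phi_e(U)=\exp\Big(\sum_{a\in\mathcal A_e}\sum_{k\in\mathcal K}w_k\ell(U_{a,k})\Big),\qquad I_e(U,W)=\Phi_e(U+W)-\Phi_e(U).
$$

The entries of $\Phi_e$ lie in $[1/G,G]$. With $U^t_{a,k}=\Psi_a[\mu^{t-k}]$, we have $g_e(x^t)=\Phi_e(U^t)$. The subroutine $\operatorname{Inc}_e(U,W,\beta)$, described in Section 3.2, estimates $\phi_v\odot I_e(U,W)$.

> **Algorithm 1: Multiscale Belief Propagation.**
>
> 1. Set $q_e^t=\mu_e^t=\phi_v$ for $t<0$. In dense mode, set $\hat\mu_e^{(k)}=0$ for $k\in\mathcal K$.
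> 2. For $t=0,\dots,t_{\max}$, and for all $e=(v,f)$ in parallel, compute $q_e^t$ as follows and normalize it to obtain $\mu_e^t$.
>    - *Ordinary step* ($M\nmid t$). With $\tau=b(t)$, set
>      $$q_e^t=q_e^{t-\tau}+\operatorname{Inc}_e(U^{t-\tau},\,U^t-U^{t-\tau},\,\beta_t).$$
>    - *Sampled refresh* ($M\mid t$). Set
>      $$q_e^t=\phi_v\odot\Phi_e(0)+\operatorname{Inc}_e(0,U^t,Q).$$
>    - *Dense refresh* ($M\mid t$). For each $k$, send $\operatorname{rd}(\mu_e^{t-k}-\hat\mu_e^{(k)})$ to the neighbors of $f$, all of which add it to $\hat\mu_e^{(k)}$. Then set
>      $$q_e^t=\phi_v\odot\Phi_e\big((\Psi_a[\hat\mu^{(k)}])_{a,k}\big).$$
> 3. In dense mode, let $\hat\mu=\hat\mu^{(1)}$. In sampled mode, let $\hat\mu_e$ be a sketch of $\mu_e^{t_{\max}-1}$ at level $\varepsilon^{-2}$, sent to the neighbors of $f$.
> 4. With $\hat x_e=\ell(\Psi_e[\hat\mu])$, return $\hat{\mathrm P}_v\propto\phi_v\odot\exp(\sum_{e\ni v}\hat x_e)$.

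### 3.2 Sketches and Probes

For a *level* $\beta\ge1$, put $N_\beta=\lceil\beta\delta^{-2}\log(2D)\rceil$. A *sketch* of $r\in\mathbb R^D$ at this level is

$$
\hat r=\frac{\operatorname{rd}(\|r\|_1)}{N_\beta}\sum_{l=1}^{N_\beta}\operatorname{sign}(r(j_l))\,\mathbf 1_{j_l}.
$$

The $j_l$ are drawn independently from $|r|/\|r\|_1$, and $\mathbf 1_j$ is the $j$th unit vector. The sketch of zero is zero.

Suppose that $v$ needs $V=\Psi_e[r]$, where each $r_a$ is held by the variable node of $a$. These nodes broadcast independent sketches through $f$. Define

$$
\hat V=\Psi_e[\hat r],\qquad
\tilde V=\hat V+\sum_{a\in\mathcal B_e}\operatorname{rd}\big(\Psi_e[\hat r\text{ with }\hat r_a\text{ replaced by }r_a-\hat r_a]\big).
\tag{6}
$$

Node $v$ can compute all of $\hat V$. It obtains a single entry of the debiased estimate $\tilde V$ by asking each holder for one number.

In every call to $\operatorname{Inc}_e(U,W,\beta)$, each $U_{a,k}$ and $W_{a,k}$ is a sum of at most $\Delta$ vectors of the form $\Psi_a[r]$. In an ordinary step, we obtain this form for $W_{a,k}$ by telescoping, so that every term has a factor $\mu_{a'}^{t-k}-\mu_{a'}^{t-k-\tau}$. Applying (6) to each term at level $\beta$ defines $\hat U,\hat W,\tilde U,\tilde W$.

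Independently of the sketches, $v$ draws independent *probes* $i_1,\dots,i_{N_\beta}$ from $\phi_v$. It requests $\tilde U$ and $\tilde W$ at these entries only, and computes

$$
\operatorname{Inc}_e(U,W,\beta)=\phi_v\odot I_e(\hat U,\hat W)+\frac1{N_\beta}\sum_l\big[I_e(\tilde U,\tilde W)-I_e(\hat U,\hat W)\big](i_l)\,\mathbf 1_{i_l}.
\tag{7}
$$

This vector has $\ell_1$ norm at most $3G$. Each $q_e^t$ consists of one refresh and at most $L$ ordinary increments. Hence, for every outcome of the sampling,

$$
\|q_e^t\|_1\lesssim1,\qquad\|\mu_e^t\|_1\lesssim1.
\tag{8}
$$

By (3) and $\zeta\le1/8$, the copies $\hat\mu_e^{(k)}$ obey the same bound.

### 3.3 Computation and Communication Complexity

**Claim 3.1.** *Let $B=(D+1/\lambda)\log(1/\varepsilon)$ in dense mode, and $B=\varepsilon^{-2}+(\lambda\varepsilon)^{-1}$ in sampled mode. Algorithm 1 uses $\tilde O(B)$ bits and $\tilde O(BD^{N_{\max}-1})$ operations per edge. It runs in $\tilde O(\lambda^{-1}\log(1/\varepsilon)+B/R)$ rounds.*

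*Proof.* By (8), every transmitted real number has magnitude $\lesssim1$. Its mantissa needs $O(\log(1/\zeta))=O(\Lambda)$ bits, where we use $\varepsilon\ge1/D$ in sampled mode. Its exponent also needs $O(\Lambda)$ bits, as does an index.

The calls to Inc in one iteration, at level $\beta$, put $O(LN_\beta)$ numbers on each edge. A sketch has at most $N_\beta$ nonzero entries, and a reply to a probe reads one slice of a kernel. These calls therefore cost $O(LN_\beta D^{N_{\max}-1})$ operations per edge. A dense refresh uses $O(LD)$ numbers and $O(LD^{N_{\max}})$ operations.

Consider the iterations $nM<t<(n+1)M$. For fixed $k$ and $\tau$, the windows in (4) belonging to times with $b(t)=\tau$ are disjoint and lie in $((n-1)M,(n+1)M]$. The sum of $b$ over any $M$ consecutive integers is $Q+LM/2$. Bounding the maximum in (4) by a sum gives

$$
\sum_{nM<t<(n+1)M}\beta_t\le(L+1)^2(2Q+LM)=\tilde O(Q).
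$$

There are $t_{\max}/M=\tilde O(\log(1/\varepsilon))$ such blocks. In dense mode, $Q<2/\lambda$. In sampled mode, $Q=\tilde O(1/(\lambda\varepsilon))$ and $\log(1/\varepsilon)\le\Lambda$, and the final sketch adds $\tilde O(\varepsilon^{-2})$ numbers. This proves the bounds on bits and operations.

An iteration takes at most four hops: two for the sketches and probes, and two for the replies. The length of each hop has a bound fixed in advance and common to all edges. A hop of $m$ bits takes $\lceil m/R\rceil$ rounds, and summing over hops proves the last assertion. ∎

### 3.4 Theoretical Convergence Properties

We first prove one lemma about general iterations and one about sketches. We then apply them to Algorithm 1.

#### Averaging over Dyadic Lags

Errors of size $\eta$ can make a plain contractive iteration oscillate with steps of order $\eta/\lambda$. The averaging in (5) reduces this to $O(L\eta)$.

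**Lemma 3.2.** *Assume the following.*

- *$F$ maps a bounded convex subset of a seminormed space to itself, is $\alpha$-Lipschitz, and has a fixed point $x^*$.*
- *The points $y^t$, for all integers $t\le t_0$, lie in this set, and $x^t=\sum_kw_ky^{t-k}$.*
- *$\|y^t-F(x^t)\|\le\eta\omega_t$ for all $t\le t_0$.*

*Then, for $t\le t_0$ and $\tau\in\mathcal K$,*

$$
\|y^t-x^*\|\le\frac{2\eta}{\lambda}\,\omega_t,\qquad\|y^t-y^{t-\tau}\|\le(8L+5)\,\eta\,\tau\,\omega_t.
$$

*Proof.* Let $\bar w=\sum_kw_ke^{\gamma k}$. Since $e^z\le1+2z$ on $[0,1]$, we have $\bar w\le1+\gamma(L+2)\le1+\lambda/2$. Thus $\alpha\bar w\le1-\lambda/2$.

The quantities

$$
E=\sup_{t\le t_0}\frac{\|y^t-x^*\|}{\omega_t},\qquad d_\tau=\sup_{t\le t_0}\frac{\|y^t-y^{t-\tau}\|}{\omega_t}
$$

are finite. Contraction gives $E\le\alpha\bar wE+\eta$, so $E\le2\eta/\lambda$. It follows that $d_M\le(1+e^{\gamma M})E\le5M\eta$.

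Now let $\tau<M$, and consider

$$
x^t-x^{t-\tau}=\sum_kw_k(y^{t-k}-y^{t-k-\tau}).
$$

Both $w_\tau$ and $w_{2\tau}$ are at least $w=1/(4\tau)$. Take weight $w$ from each of these two terms. The parts taken telescope to $w(y^{t-\tau}-y^{t-3\tau})$, a single difference of length $2\tau$. Therefore

$$
d_\tau\le\alpha\Big[(\bar w-we^{\gamma\tau}-we^{2\gamma\tau})d_\tau+we^{\gamma\tau}d_{2\tau}\Big]+(1+e^{\gamma\tau})\eta.
$$

Use $\alpha\bar w\le1$, rearrange, and divide by $\alpha we^{\gamma\tau}(1+e^{\gamma\tau})$. Since $\alpha\ge1/2$, this gives

$$
d_\tau\le\tfrac12d_{2\tau}+8\tau\eta.
$$

Equivalently, $d_\tau/\tau\le d_{2\tau}/(2\tau)+8\eta$. At most $L$ applications, together with the bound on $d_M$, finish the proof. ∎

#### Accuracy of the Sketches

We use the following consequence of Hoeffding's lemma [15, Chapter 2]. If $i_1,\dots,i_N$ are independent and identically distributed, and $h_1,\dots,h_J$ take values in $[-1,1]$, then

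$$
\mathbb E\max_{j\le J}\Big|\frac1N\sum_lh_j(i_l)-\mathbb Eh_j(i_1)\Big|\le\sqrt{\frac{2\log(2J)}N}.
\tag{9}
$$

For $J\le D^\Delta$ and $N=N_\beta$, the right side is $\lesssim\sigma$, where $\sigma=\delta/\sqrt\beta$.

**Lemma 3.3.** *In (6), assume that $\|r_a\|_1\lesssim1$ for all $a$, and let $s=\omega+\min_a\|r_a\|_1$. Then*

$$
\|V\|_\infty\lesssim s,\qquad\mathbb E\|\hat V-V\|_\infty\lesssim(\sigma+\zeta)s,\qquad\mathbb E\|\tilde V-V\|_\infty\lesssim(\sigma^2+\zeta)s.
$$

*Proof.* The first bound follows from $\|\Psi_e[r]\|_\infty\le\kappa\prod_a\|r_a\|_1$. By the same inequality and (3), all the roundings together change $\hat V$ and $\tilde V$ by $\lesssim\zeta s$. We may therefore omit them.

Write $r_a=\hat r_a+d_a$, so that $\|\hat r_a\|_1\le\|r_a\|_1$ and $\|d_a\|_1\le2\|r_a\|_1$. Expand $V$ by multilinearity. Then $V-\hat V$ consists of the terms with at least one factor $d_a$, and $V-\tilde V$ consists of those with at least two.

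Let $\psi'$ be the array obtained by summing $\psi_f$ against $d_a$ in the corresponding coordinate. By (9), $\mathbb E\|\psi'\|_\infty\lesssim\sigma\|r_a\|_1$. Let $\psi''$ be obtained by summing $\psi'$ against a second factor $d_{a'}$. The sketches are independent, so we may apply (9) conditionally on $\hat r_a$ to get

$$
\mathbb E\|\psi''\|_\infty\lesssim\sigma\|r_{a'}\|_1\,\mathbb E\|\psi'\|_\infty\lesssim\sigma^2\|r_a\|_1\|r_{a'}\|_1.
$$

Bounding the remaining factors by their $\ell_1$ norms proves both estimates. ∎

#### Convergence to the Fixed Point

Let $S_e^t=q_e^t-\phi_v\odot g_e(x^t)$ be the tracking error. The error introduced at time $t\ge0$ is $\xi^t=S^t$ if $M\mid t$, and $\xi^t=S^t-S^{t-b(t)}$ otherwise. Thus

$$
S^t=\sum_{j\in\operatorname{ch}(t)}\xi^j,\qquad\operatorname{ch}(t)=\{2^i\lfloor t/2^i\rfloor:0\le i\le L\}.
\tag{10}
$$

The set $\operatorname{ch}(t)$ has at most $L+1$ elements, all in $(t-M,t]$.

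We measure errors in $\ell_1$, which governs the cost of later sketches. We also use a weaker seminorm, which governs their effect on the iteration. For a vector $r$ on $e=(v,f)$, it is

$$
\|r\|_*=\max\Big\{\Big|\sum_ir(i)\Big|,\ \max_{X'}\Big|\sum_i\psi_f(i,X')r(i)\Big|\Big\}\le\kappa\|r\|_1,
$$

where $i$ is the value of $v$ and $X'$ assigns the other neighbors of $f$.

For a random family $(r_e)$, write $[\![r]\!]_1=\max_e\mathbb E\|r_e\|_1$. Define $[\![r]\!]_*$, $[\![r]\!]_\infty$ and $[\![r]\!]_{\rm osc}$ in the same way. We will prove by induction that

$$
[\![\xi^t]\!]_1\le\sqrt{b(t)}\,\omega_t,\qquad[\![\xi^t]\!]_*\le\omega_t.
\tag{11}
$$

**Lemma 3.4.** *Let Assumption 2.1 hold, and let (11) hold for $0\le t\le t_0$, where $t_0\ge-1$. Then, for all $t\le t_0$ and $\tau\in\mathcal K$,*

$$
[\![y^t-x^*]\!]_{\rm osc}\lesssim\omega_t/\lambda,\qquad[\![\mu^t-\mu^{t-\tau}]\!]_1\lesssim\sqrt{\tau\beta}\,\omega_t,
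$$

*where $\beta=\max\{b(j):t-\tau<j\le t\}$.*

*Proof.* By (10) and (11), $[\![S^t]\!]_*\lesssim\omega_t$ for $t\ge0$. For $t<0$, the stronger bound $[\![S^t]\!]_1\lesssim1\le\omega_t$ is immediate.

The exact normalizer $Z^\circ=\langle\phi_v,g_e(x^t)\rangle$ lies in $[1/G,G]$, so $|Z_e^t-Z^\circ|\le\|S_e^t\|_*$. Since

$$
\mu_e^t-\pi_e(x^t)=\frac{S_e^t}{Z_e^t}+\Big(\frac1{Z_e^t}-\frac1{Z^\circ}\Big)\phi_v\odot g_e(x^t),
$$

we obtain $[\![\mu^t-\pi(x^t)]\!]_*\lesssim\omega_t$. Replace the arguments of $\Psi_e$ one at a time, and use (8) and the Lipschitz property of $\ell$. As $F(x)_e=\ell(\Psi_e[\pi(x)])$, this gives

$$
[\![y^t-F(x^t)]\!]_\infty\lesssim\omega_t.
\tag{12}
$$

On bounded random message vectors, define the seminorm

$$
\|x\|=\sup_{n\ge0}\alpha^{-n}\big\|\Gamma^n(\mathbb E|x_e|_e)_{e\in\mathcal E}\big\|_\infty.
$$

By Assumption 2.1, it lies between $[\![x]\!]_{\rm osc}/A$ and $A[\![x]\!]_{\rm osc}$, and $F$ is $\alpha$-Lipschitz for it on random elements of $\mathcal X$. Lemma 3.2 and (12) now give the first assertion, along with $[\![y^t-y^{t-\tau}]\!]_{\rm osc}\lesssim\tau\omega_t$.

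Averaging over the lags gives the same bound for $x$. Then (2) and (12) give $[\![y^t-y^{t-\tau}]\!]_\infty\lesssim\tau\omega_t$, and averaging again yields

$$
[\![x^t-x^{t-\tau}]\!]_\infty\lesssim\tau\omega_t.
\tag{13}
$$

The second assertion is trivial for $t<0$. For $t\ge0$, we claim that

$$
[\![S^t-S^{t-\tau}]\!]_1\lesssim\sqrt\beta\,\omega_t.
\tag{14}
$$

If $(t-\tau,t]$ contains a multiple of $M$, then $\beta=Q$, and each of $S^t$ and $S^{t-\tau}$ satisfies this bound separately. Otherwise, $t-\tau\ge0$ and the window contains no multiple of $2\beta$. The sets $\operatorname{ch}(t)$ and $\operatorname{ch}(t-\tau)$ then have the same elements of scale greater than $\beta$. Those terms cancel, and (11) bounds the rest.

By (13) and (14), $[\![q^t-q^{t-\tau}]\!]_1\lesssim(\tau+\sqrt\beta)\omega_t$. By (8), normalization has Lipschitz constant $\lesssim1$ in $\ell_1$. Finally, $1\le\tau\le\beta$ gives $\tau+\sqrt\beta\le2\sqrt{\tau\beta}$. ∎

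**Lemma 3.5.** *Under Assumption 2.1, if $C_0$ is sufficiently large, then (11) holds for $0\le t\le t_{\max}$.*

*Proof.* Assume that (11) holds before time $t$. We show that both bounds hold at time $t$ with an additional factor $\lesssim\delta$. The implied constant is independent of $t$ and $C_0$, so one choice of $C_0$ closes the induction.

*Ordinary step.* Put $\tau=b(t)$, $\beta=\beta_t$ and $\sigma=\delta/\sqrt\beta$, so that $\zeta\le\sigma^2$. Define

$$
s_e=\omega+\sum_{a\in\mathcal A_e}\sum_{a'\in\mathcal B_a}\sum_{k\in\mathcal K}\|\mu_{a'}^{t-k}-\mu_{a'}^{t-k-\tau}\|_1.
$$

Lemma 3.4 and (4) give $\mathbb Es_e\lesssim\sqrt{\tau\beta}\,\omega_t$. Let $\mathbb E'$ denote expectation conditional on the iterations before $t$. These iterations determine $s_e$ and the arguments $U,W$ of Inc.

In each entry, the gradient of $\Phi_e$ has norm and Lipschitz constant $\lesssim1$. Writing $I_e(U,W)=\int_0^1\nabla\Phi_e(U+zW)\cdot W\,dz$, we obtain

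$$
\|I_e(U,W)-I_e(U',W')\|_\infty\lesssim\|W-W'\|_\infty+\|W\|_\infty\|U-U'\|_\infty.
\tag{15}
$$

Let $h=I_e(U,W)-I_e(\hat U,\hat W)$ and $\tilde h=I_e(\tilde U,\tilde W)-I_e(U,W)$. Apply Lemma 3.3 with $s\le s_e$ to the terms of $W$, and with $s\lesssim1$ to those of $U$. Then (15) gives

$$
\mathbb E'\|h\|_\infty\lesssim\sigma s_e,\qquad\mathbb E'\|\tilde h\|_\infty\lesssim\sigma^2s_e.
$$

Subtracting $\phi_v\odot I_e(U,W)$ from (7), we find

$$
\xi_e^t=\Big[\frac1{N_\beta}\sum_lh(i_l)\mathbf 1_{i_l}-\phi_v\odot h\Big]+\frac1{N_\beta}\sum_l\tilde h(i_l)\mathbf 1_{i_l}.
$$

Hence $\|\xi_e^t\|_1\le2\|h\|_\infty+\|\tilde h\|_\infty$. Moreover, $h$ does not depend on the probes. Given the sketches, (9) shows that the bracket has expected $*$-seminorm $\lesssim\sigma\|h\|_\infty$. Therefore

$$
\mathbb E\|\xi_e^t\|_1\lesssim\sigma\,\mathbb Es_e\lesssim\delta\sqrt\tau\,\omega_t,\qquad
\mathbb E\|\xi_e^t\|_*\lesssim\sigma^2\,\mathbb Es_e\lesssim\delta^2\omega_t.
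$$

*Sampled refresh.* Again $\xi_e^t$ is (7) minus $\phi_v\odot I_e(U,W)$. The same argument applies with $s_e\lesssim1\le Q\omega_t$, and with $Q$ in place of both $\tau$ and $\beta$.

*Dense refresh.* Fix $k$, and let $E_j=[\![\hat\mu^{(k)}-\mu^{j-k}]\!]_1$ just after the refresh at time $j$. By (3), $E_0\le2\zeta$, and for later refreshes

$$
E_j\le\zeta\big(E_{j-M}+[\![\mu^{j-k}-\mu^{j-k-M}]\!]_1+\omega\big).
$$

For $j\le t$, Lemma 3.4 bounds the middle term by $\lesssim M\omega_j$. Since $\zeta e^{\gamma M}\le1/4$, unrolling the recursion gives

$$
E_t\lesssim\zeta M\omega_t=\delta^2\omega_t.
\tag{16}
$$

Multilinearity, (8), and the Lipschitz property of $\Phi_e$ now give $[\![\xi^t]\!]_1\lesssim\delta^2\omega_t$. The same bound follows for $[\![\xi^t]\!]_*$. ∎

**Theorem 3.6.** *Assume the following.*

- *The instance satisfies Assumption 2.1, and $\varepsilon\le1/3$.*
- *Algorithm 1 runs in dense mode, or in sampled mode with $\varepsilon\ge1/D$.*
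- *The constant $C_0$ is sufficiently large in terms of $\Delta,\kappa,A$.*

*Then, at the cost given in Claim 3.1, every variable node satisfies*

$$
\mathbb E\max_{i:\,\phi_v(i)>0}\left|\log\frac{\hat{\mathrm P}_v(i)}{\mathrm P_v^*(i)}\right|\le\varepsilon.
$$

*Proof.* Lemmas 3.4 and 3.5 give $[\![y^{t_{\max}-1}-x^*]\!]_{\rm osc}\lesssim\omega/\lambda\le\delta\varepsilon$. Also $[\![\hat x-y^{t_{\max}-1}]\!]_\infty\lesssim\delta\varepsilon$. This follows from (16) in dense mode, and from Lemma 3.3 with $\zeta\le\sigma=\delta\varepsilon$ in sampled mode.

Both beliefs sum to one, so the maximum in the theorem is at most $\sum_{e\ni v}\operatorname{osc}(\hat x_e-x_e^*)$. Its expectation is $\lesssim\delta\varepsilon$, and hence at most $\varepsilon$ for large $C_0$. ∎

The maximum in Theorem 3.6 bounds the total variation distance. If $\varepsilon^{-2}+(\lambda\varepsilon)^{-1}\le D\log(1/\varepsilon)$, then $\varepsilon\ge1/D$, and we use sampled mode. Otherwise we use dense mode. Since $R\ge1$, Claim 3.1 gives the upper bound in Theorem 2.2.

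## 4 Lower Bounds

We now allow all nodes to know the graph and every kernel, and to share random bits. Throughout this section, $\varepsilon\le\sqrt\lambda/600$, and $T$ is the number of rounds of a protocol with accuracy $\varepsilon$.

Our instances are pairwise, and we describe them by their variable nodes. Put $\rho=\alpha/2\in[1/4,1/2)$. Every kernel has the form $(1+\rho\chi)/(1-\rho)$ for a $\pm1$-valued *sign pattern* $\chi$, so its values lie in $[1,3]$. Small alphabets are padded with states on which $\phi_v$ vanishes.

By Birkhoff's theorem [16], a positive matrix whose entries are within a ratio $(1+\rho)/(1-\rho)$ contracts $\operatorname{osc}(\log p-\log p')$ by a factor $\rho$. We may thus take $|\cdot|_e=\operatorname{osc}$, with $\Gamma_{ea}=\rho$ when message $a$ is an input to message $e$, and $\Gamma_{ea}=0$ otherwise.

Between two $\pm1$ variables, the sign pattern is their product. A vector proportional to $1+ms$, for $s=\pm1$, has *bias* $m$ and *field* $\operatorname{artanh}m$. For a power of two $k$, let $H$ be the symmetric $k\times k$ Sylvester–Hadamard matrix, so that $H^2=kI$.

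### 4.1 Distance

**Lemma 4.1.** *We have $T\ge\frac1{2\lambda}\log\frac{\sqrt\lambda}{8\varepsilon}$.*

*Proof.* Take a complete binary tree of depth $T+1$ with $\pm1$ variables. Each message has at most two inputs, so Assumption 2.1 holds. Internal nodes have uniform evidence. The leaves are either all fixed to $+1$ or all fixed to $-1$.

The absolute biases of the upward messages satisfy $m_0=\rho$ and $m_{j+1}=\alpha m_j/(1+m_j^2)$. Hence $m_{j+1}^{-2}\le\alpha^{-2}(m_j^{-2}+3)$, and

$$
m_T^{-2}\le\alpha^{-2T}(16+3/\lambda)\le16\,\alpha^{-2T}/\lambda.
$$

The two root beliefs are at total variation distance at least $m_T$. After $T$ rounds, the root's output has the same law in both cases. Thus $2\varepsilon\ge\sqrt\lambda\,\alpha^T/4$, and the result follows from $\log(1/\alpha)\le2\lambda$. ∎

### 4.2 Description Length

**Lemma 4.2.** *We have $RT=\Omega(\min\{D,\varepsilon^{-2}\})$. If $\varepsilon\le1/(1000D)$, then $RT=\Omega(D\log(1/\varepsilon))$.*

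*Proof.* Let $k\le D/2$ be a power of two. Take two variables $u,v$ with states $(i,s)$ and $(j,s')$ in $\{1,\dots,k\}\times\{\pm1\}$, joined by the sign pattern $ss'H_{ij}$. Here $\Gamma=0$. Let $\phi_v$ be uniform, and let $\phi_u(i,s)=(1+sz_i)/(2k)$, with $z$ uniform on $[-1,1]^k$. Then

$$
\big(\mathrm P_v^*(j,+)-\mathrm P_v^*(j,-)\big)_j=\rho Hz/k^2.
$$

This vector is uniform on a set of volume $(2\rho)^kk^{-3k/2}\ge2^{-k}k^{-3k/2}$.

Fix the protocol's random bits so that its error, averaged over $z$, is at most $\varepsilon$. With probability at least $1/2$, the output of $v$ then determines the displayed vector to within $4\varepsilon$ in $\ell_1$. There are at most $2^{RT}$ outputs, and an $\ell_1$ ball of radius $4\varepsilon$ has volume $(8\varepsilon)^k/k!\le(22\varepsilon/k)^k$. Comparing volumes gives

$$
RT\ge k\log_2\frac1{44\varepsilon\sqrt k}-1.
$$

For the first assertion, take the largest admissible $k\le(176\varepsilon)^{-2}$. For the second, take the largest admissible $k$ and note that $44\varepsilon\sqrt k\le\sqrt\varepsilon$. ∎

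### 4.3 Amplification by Cycles

We use the Gap-Hamming theorem [17]. Suppose that two parties hold $\mathsf x,\mathsf y\in\{\pm1\}^k$ with $|\langle\mathsf x,\mathsf y\rangle|\ge\sqrt k$. Finding the sign of the inner product with probability $2/3$ requires $\Omega(k)$ bits, even with shared randomness. We encode this inner product in a weak field, which the cycles of the graph then amplify.

**Lemma 4.3.** *We have $RT=\Omega(\min\{D,(\lambda\varepsilon)^{-1}\})$.*

*Proof.* Let $k$ be the largest power of two with $k\le\min\{D/4,1/(9600\lambda\varepsilon)\}$. If there is none, the assertion follows from $T\ge1$.

Take a complete graph on four $\pm1$ variables $c_0,\dots,c_3$ with uniform evidence, which we call the core. Attach a path $u$–$v$–$c_0$. The states of $u$ are $(i,s)$ and those of $v$ are $(j,s',s'')$, with $i,j\le k$ and $s,s',s''=\pm1$. The sign patterns on the path are $ss'H_{ij}$ and $s''X_{c_0}$.

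Each core message has two core inputs. A chain of inputs that leaves the core ends within two steps. Thus at most $2^{n+1}$ chains of length $n$ start at a core message, and at most $3\cdot2^n$ start at any message. The row sums of $\Gamma^n$ are therefore at most $3\alpha^n$, as required.

Put $z=H\mathsf x/\sqrt k$. Since $\|z\|_1\le k$, there is a probability vector $\phi_u$ with $\phi_u(i,+)-\phi_u(i,-)=z_i/k$. Let $\phi_v$ be uniform on the states with $s'=s''\mathsf y_j$. The message from $u$ to $v$ is proportional to $1+\rho s'\mathsf x_j/\sqrt k$. Consequently, the message from $v$ to $c_0$ has bias

$$
\rho^2\langle\mathsf x,\mathsf y\rangle/k^{3/2}.
$$

Suppose that $\langle\mathsf x,\mathsf y\rangle\ge\sqrt k$. This message then has field $\eta\ge1/(16k)\ge600\lambda\varepsilon$. All core fields at the fixed point are nonnegative, because the iteration preserves nonnegativity and converges. A core message whose inputs have total field $h\ge0$ has field

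$$
\operatorname{artanh}(\rho\tanh h)\ge\rho(h-h^3/3).
$$

Let $\Sigma$ be the sum of the twelve core message fields. Their input fields sum to $Y=2\Sigma+3\eta$. Summing the last inequality gives $Y-3\eta\ge\alpha(Y-Y^3/3)$, and hence

$$
\lambda Y+Y^3/3\ge3\eta\ge1800\lambda\varepsilon.
$$

Since $(600\varepsilon)^2\le\lambda$, this forces $Y\ge600\varepsilon$. The four core beliefs have nonnegative fields summing to $\Sigma+\eta\ge200\varepsilon$. Their biases therefore sum to at least $\tanh(50\varepsilon)\ge25\varepsilon$. By symmetry, this sum is at most $-25\varepsilon$ when $\langle\mathsf x,\mathsf y\rangle\le-\sqrt k$.

The protocol estimates the sum with expected error at most $8\varepsilon$, so it finds the sign with probability at least $17/25>2/3$. One party can simulate $u$ and the other the rest of the network, using $2RT$ bits. Thus $RT=\Omega(k)$. ∎

We can now prove the lower bound in Theorem 2.2. Since $\log(\sqrt\lambda/(8\varepsilon))\ge1$, Lemma 4.1 gives $\lambda^{-1}\log(1/\varepsilon)=O(\Lambda T)$. If $\varepsilon\le1/(1000D)$, Lemma 4.2 bounds the minimum in (1) by $O(RT)$. Otherwise $\log(1/\varepsilon)=O(\Lambda)$, and that minimum is at most

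$$
O(\Lambda)\big(\min\{D,\varepsilon^{-2}\}+\min\{D,(\lambda\varepsilon)^{-1}\}\big)=O(\Lambda RT)
$$

by Lemmas 4.2 and 4.3. Hence $\mathcal T=O(\Lambda T)$, which completes the proof of Theorem 2.2. ∎

## 5 Conclusion

For bounded-degree factor graphs with bounded, locally known kernels and contractive Sum-Product updates, we have determined the worst-case number of rounds at every bandwidth, up to logarithmic factors, whenever $\varepsilon\le\sqrt\lambda/600$. Multiscale BP attains it with guarantees that do not depend on the size of the graph. At high accuracy, the best convergence exponent per round is $\min\{\lambda,R/D\}$ up to these factors. This is the pattern of growth followed by saturation that was observed in [4], although our results do not show that Projected BP itself attains it.

The logarithmic exponents are large, and the constants grow as powers of $\kappa^\Delta$, so we make no claim about practical performance. The lower bounds are worst-case statements, and particular graphs may admit faster protocols. Three questions remain open here: whether a deterministic greedy rule can attain (1), whether the kernels must be known to the variable nodes, and whether convergence toward the fixed point, as assumed in [4], can replace contraction.
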